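# A Sharp Threshold for Self-Training over Contrastive Features Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. (2023) gave a sufficient condition for self-training over contrastive features (STOC) to succeed in a Gaussian model of distribution shift. Their guarantee is asymptotic, caps the number of spurious features, and requires the signal to be aligned with the augmentations. For the same model and algorithm, we prove a condition that is necessary and sufficient at every finite dimension. As the number $d_{\rm sp}$ of spurious features grows, it becomes one explicit inequality. On one side, STOC has target error $e^{-\Theta(d_{\rm sp})}$, which we determine up to a factor $1+o(1)$, even where each method alone tends to chance. On the other side, STOC reverses almost every label, and checking its sign on one labeled source example repairs it. We then remove the alignment assumption and show that the threshold persists.

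## 1 Introduction

A classifier that relies on features specific to its training domain can fail in a new one. Contrastive pretraining and self-training both use unlabeled data from the new domain to reduce this reliance. Garg et al. [1] found that running one after the other beats either alone, and they explained this in a linear model with invariant and spurious features.

Let $\lambda=\sqrt{d_{\rm sp}}/\sigma_{\rm sp}$, where $\sigma_{\rm sp}$ is the spurious noise level on the target, and let $N$ be the standard normal distribution function. The main theorem of [1, Section 4.4] bounds the accuracy of STOC from below by approximately $N(\lambda+1/\lambda)$. It has three restrictions: (i) $\sigma_{\rm sp}$ must exceed an unspecified constant along a particular scaling; (ii) $d_{\rm sp}$ is capped, at $\gamma^6\sigma_{\rm sp}^2$ in the main-text statement, where $\gamma$ is the invariant margin; and (iii) the signal direction must be the normalized all-ones vector. The cap excludes the running example of [1].

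In this paper, we determine the outcome of STOC exactly. One inequality, evaluated at the linear probe, decides whether it succeeds. If it does, the accuracy exceeds $N(\lambda+4/(3\lambda))$, with no asymptotics and no cap, and we give a nearly matching upper bound. If the inequality is reversed, STOC ends below chance. The proof rests on a monotonicity property of the self-training gradient, which also yields the exact threshold for self-training without pretraining.

Next, we let $d_{\rm sp}$ grow. The initial pseudolabels then have accuracy only $1/2+\Theta(d_{\rm sp}^{-1/2})$, yet on the good side of the threshold STOC reaches exponentially small error in $O(\log d_{\rm sp})$ steps. Finally, we treat arbitrary signal directions, which [1] examined only by simulation.

Section 2 describes the model. Section 3 states and interprets the results, and Section 4 relates them to earlier work. All proofs are in the appendices.

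## 2 Setup and Preliminaries

**Data distribution.** We use the model of [1]. Fix $\gamma,\sigma_{\rm in},\sigma_{\rm sp}>0$ and a unit vector $w^\star\in\mathbb R^{d_{\rm in}}$, with $d_{\rm in}\ge2$. The label $y$ is uniform on $\{\pm1\}$, and $x=(x_{\rm in},x_{\rm sp})\in\mathbb R^d$, where $d=d_{\rm in}+d_{\rm sp}$. In both domains,
$$x_{\rm in}\sim\mathcal N\big(\gamma yw^\star,\ \sigma_{\rm in}^2(I-w^\star w^{\star\top})\big).$$
On the source, $x_{\rm sp}=y\mathbf 1$. On the target, $x_{\rm sp}\sim\mathcal N(0,\sigma_{\rm sp}^2I)$ independently. We call $w^\star$ *aligned* if $w^\star=\mathbf 1/\sqrt{d_{\rm in}}$.

Put $w_{\rm in}=(w^\star,0)$ and $w_{\rm sp}=(0,\mathbf 1/\sqrt{d_{\rm sp}})$. Let $\mathcal W$ be their span, and let $\mathcal E=\mathbb R^{d_{\rm in}}\oplus\mathbb Rw_{\rm sp}$. On the target, $yw^\top x$ is Gaussian. Its mean divided by its standard deviation is the *signal-to-noise ratio* (SNR) of $w$. A classifier with SNR $r$ has target accuracy $N(r)$.

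**Methods and objectives.** As in [1], all objectives are population objectives. A predictor is $\operatorname{sgn}(h^\top\Phi x)$, with $\Phi\in\mathbb R^{k\times d}$ and $\|h\|=1$. Training on the separable source data returns the maximum-margin head.

1. *ERM* trains $h$ on the source with $\Phi=I$.
2. *Contrastive learning (CL)* draws $x$ from the equal mixture of the two domains and forms independent views $\tilde x=c\odot x$, with $c\sim\mathrm{Unif}[0,1]^d$. It chooses $\Phi$ by the constrained Barlow Twins objective [1, 2],
$$\min_\Phi\ \mathbb E\|\Phi\tilde x_1-\Phi\tilde x_2\|^2\quad\text{subject to}\quad\Phi\,\mathbb E[\tilde x\tilde x^\top]\,\Phi^\top=I_k .$$
It then trains $h$, the *probe*, on the source. We write $\mathcal V$ for the row space of $\Phi$.
3. *Self-training (ST)* starts from ERM, and *STOC* starts from CL. Both keep $\Phi$ fixed and iterate
$$h_{t+1}=\frac{h_t-\eta\nabla L(h_t)}{\|h_t-\eta\nabla L(h_t)\|},\qquad L(h)=\mathbb E_{\rm target}\,e^{-|h^\top\Phi x|}.$$

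**Problem parameters.** Let $\chi=\|w^\star\|_4^4$, which equals $1/d_{\rm in}$ in the aligned case. Define
$$\lambda=\frac{\sqrt{d_{\rm sp}}}{\sigma_{\rm sp}},\qquad a=1+\frac23\Big(\chi+(1-\chi)\frac{\sigma_{\rm in}^2}{\gamma^2}\Big),\qquad b=1+\frac13\Big(1+\frac1{\sigma_{\rm sp}^2}\Big).$$
The numbers $a-1$ and $b-1$ measure augmentation noise along $w_{\rm in}$ and $w_{\rm sp}$, relative to the target second moment. Neither depends on $d_{\rm sp}$.

**Example 1.** The running example of [1] has $\gamma=0.5$, $\sigma_{\rm in}^2=0.05$, $\sigma_{\rm sp}=1$, $d_{\rm in}=5$ and $d_{\rm sp}=20$. For aligned $w^\star$, this gives $a=1.24$, $b=5/3$ and $\lambda=\sqrt{20}$.

## 3 Theoretical Analysis and Intuitions

### 3.1 An Intuitive Story: The First Step Decides the Outcome

A score with mean $\mu$ and standard deviation $|s|$ has self-training loss $g(\mu,s)=\mathbb Ee^{-|\mu+sZ|}$, where $Z\sim\mathcal N(0,1)$. Define $\omega$ and $\rho$ by
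$$-\nabla g(\mu,s)=\omega(\mu,s)\,\big(\mu,\ \rho(\mu,s)\,s\big).$$
Thus $\rho$ is the rate at which self-training reinforces noise, relative to signal.

**Lemma 1 (Better classifiers reinforce noise less).** *For $\mu,s>0$, the function $\rho$ is strictly decreasing in $\mu$ and strictly increasing in $s$. With $r=\mu/s$,*
$$\max\{1-r^2,\,-\mu\}<\rho(\mu,s)<1 .$$

A step that trades noise for signal therefore makes the next such trade more favorable. Near chance we have $\rho\approx1$, and self-training behaves like a power method. Over contrastive features with $\lambda$ large, the repelling direction of this power method has SNR about $1/\lambda$. We will see that the probe has SNR $(b/a)/\lambda$. Comparing $a$ with $b$ tells us on which side of that direction the probe starts.

### 3.2 The Exact Threshold for Self-training over ERM

**Theorem 2 (Success and failure of ST).** *Let $w^\star$ be arbitrary and $0<\eta\le1/(2\max\{1,\gamma^2,\sigma_{\rm sp}^2\})$. Let $\rho_{\rm erm}$ be the value of $\rho$ at $(\gamma^2,\sigma_{\rm sp}\sqrt{d_{\rm sp}})/\sqrt{\gamma^2+d_{\rm sp}}$. ST converges to $w_{\rm in}$, with accuracy $1$, if $\rho_{\rm erm}<\gamma^2/\sigma_{\rm sp}^2$. It converges to $w_{\rm sp}$, with accuracy $1/2$, if $\rho_{\rm erm}>\gamma^2/\sigma_{\rm sp}^2$. At equality it does not move. In particular, ST fails whenever $\sigma_{\rm sp}^2\ge\gamma^2+\gamma^4/d_{\rm sp}$.*

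This closes the gap between the conditions in [1], whose formal statement gives success for $\gamma\ge\sigma_{\rm sp}$ and failure for $\sigma_{\rm sp}\ge1$, $\gamma\le1/(2\sqrt{\sigma_{\rm sp}})$.

### 3.3 CL Retains Both Features, but Its Probe Tends to Chance

Let $D_i=\sigma_{\rm in}^2+(\gamma^2-\sigma_{\rm in}^2)(w^\star_i)^2$ be the second moment of the $i$th invariant coordinate.

**Proposition 3 (The probe and the retained features).**

*(i) If $\mathcal W\subseteq\mathcal V$, the probe lies in $\mathcal W$. Its target mean and standard deviation are*
$$(\mu_0,s_0)=\sqrt{\frac8{n(n+1)}}\Big(\frac1a,\frac\lambda b\Big),\qquad n=\frac1a+\frac{\lambda^2}b,$$
*so its SNR is $r_0=b/(a\lambda)$.*

*(ii) If $w^\star$ is aligned and $a<b$, then $\mathcal W\subseteq\mathcal V$ for all $k\ge d_{\rm in}+1$. If also $\gamma^2>2\sigma_{\rm in}^2$ and $d_{\rm sp}$ is large enough, then $k\ge2$ suffices.*

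*(iii) For any $w^\star$, if $\min\{\gamma^2,2\sigma_{\rm in}^2\}(1+\sigma_{\rm sp}^{-2})>2\max_iD_i$, then $\mathcal E\subseteq\mathcal V$ for all $k\ge d_{\rm in}+1$.*

Both inclusions are automatic when $k=d$. The analysis in [1] also works with $\mathcal W\subseteq\mathcal V$, treating the two features in $\mathcal W$ as the leading ones. That ordering depends on the parameters, so we keep the inclusion explicit.

### 3.4 The Exact Threshold for Self-training over Contrastive Learning

**Theorem 4 (Main result; success and failure of STOC).** *Let $w^\star$ be aligned, $\mathcal W\subseteq\mathcal V$ and $0<\eta\le1/10$. Put $\rho_0=\rho(\mu_0,s_0)$. Then STOC converges, and its limiting SNR $r_\infty$ is as follows.*

*(i) If $\rho_0<b/a$, then*
$$\lambda+\frac b\lambda\;<\;r_\infty\;<\;\lambda+\frac{b+6\sqrt a}\lambda. \tag{1}$$
*This case holds for every $d_{\rm sp}$ when $a\le b$. When $a<b$, all iterates after $O\big(\frac{ab}{\eta(b-a)}\log(1+a+\lambda^2)\big)$ steps satisfy the lower bound in (1). The implied constant is absolute.*

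*(ii) If $\rho_0>b/a$, then $r_\infty<0$. If in addition $\lambda^2\ge9a$, then $-r_\infty$ satisfies (1). This case holds whenever $a>b$ and $\lambda^2\ge b^2/(a(a-b))$.*

*(iii) If $\rho_0=b/a$, then STOC stays at the probe.*

Since $a>1$ and $b>4/3$, the lower bound in (1) exceeds both the SNR of the probe and the value $\lambda+1/\lambda$ from [1]. In Example 1 with $k\ge6$, the accuracies of ERM, ST and CL are $52.2\%$, $50\%$ and $61.8\%$, while STOC has error below $10^{-6}$.

The cap in [1] cannot simply be deleted. Along the scaling used there, $\lambda$ is fixed, $b\to4/3$ and $a\to\infty$, so case (ii) eventually applies. The next result shows what replaces the cap. The condition is $a<b$, which reads
$$\frac2{d_{\rm in}}+2\Big(1-\frac1{d_{\rm in}}\Big)\frac{\sigma_{\rm in}^2}{\gamma^2}\;<\;1+\frac1{\sigma_{\rm sp}^2}.$$

**Corollary 5 (Each method alone tends to chance; together they succeed).** *Let $w^\star$ be aligned and $0<\eta\le1/10$. Let $d_{\rm sp}\to\infty$ with the other data parameters fixed.*

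*(i) If $a<b$ and $k\ge d_{\rm in}+1$, the limiting error of STOC is*
$$(1+o(1))\,e^{-b-\sqrt{8a}}\,N(-\lambda).$$
*ERM and CL have accuracy $1/2+\Theta(d_{\rm sp}^{-1/2})$. If $\gamma<\sigma_{\rm sp}$, then ST, run as in Theorem 2, has limiting accuracy $1/2$ for all large $d_{\rm sp}$.*

*(ii) If $a>b$, the limiting accuracy of STOC is at most $1/2+o(1)$, for every choice of $k$.*

The failure in Theorem 4(ii) is an error of sign, and source labels detect it.

**Corollary 6 (One labeled source example repairs STOC).** *In the setting of Theorem 4, let $\lambda^2\ge9a$ and $\rho_0\ne b/a$. Evaluate the limit of STOC on one labeled source example, and negate it if it errs. Almost surely, the result has target error below $N(-\lambda-b/\lambda)$.*

**Is the benefit of CL only a better initialization?** No. Take $a<b$, $\gamma<\sigma_{\rm sp}$, $\mathcal W\subseteq\mathcal V$ and $d_{\rm sp}$ large. Self-training on raw inputs, started in the direction of the CL classifier, converges to chance. Self-training on contrastive features, started in the direction of ERM, ends below chance (Appendix A.4). STOC needs both the probe and the geometry that $\Phi$ gives to the updates.

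### 3.5 The Threshold Persists for Arbitrary Signal Directions

Without alignment, the iterates can leave the plane $\mathcal W$. The coupling responsible for this has size
$$\varepsilon=\frac{|\gamma^2-\sigma_{\rm in}^2|}{\gamma\sigma_{\rm in}}\sqrt{\|w^\star\|_6^6-\|w^\star\|_4^8}.$$
It vanishes for aligned $w^\star$. We do not assume that it is small.

**Theorem 7 (STOC without alignment).** *Let $w^\star$ be any unit vector. Suppose $\gamma\ge\sigma_{\rm in}$, $a\ne b$, $\mathcal E\subseteq\mathcal V$ and $0<\eta\le1/10$. Put $m=\max\{b,\,2+\gamma^2/\sigma_{\rm in}^2\}$ and $\delta=|1/a-1/b|$. If $\lambda^2\ge10m/\delta$, then the SNR $r$ of every limit point of STOC satisfies*
$$\operatorname{sgn}r=\operatorname{sgn}(b-a),\qquad\frac{0.9}{\sqrt{\varepsilon^2+\lambda^{-2}}}\le|r|\le\frac{6m}{\sqrt{\varepsilon^2+\lambda^{-2}}}.$$

When $\sigma_{\rm sp}\ge1$, the success condition $a<b$ already implies $\gamma>\sigma_{\rm in}$.

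For $w^\star$ uniform on the sphere, $\mathbb E\chi\le3/d_{\rm in}$ and $\mathbb E\|w^\star\|_6^6\le15/d_{\rm in}^2$. Fix $\gamma\ge\sigma_{\rm in}$ and $\sigma_{\rm sp}$ with $\gamma^2(1+\sigma_{\rm sp}^{-2})>2\sigma_{\rm in}^2$, and take both dimensions large and $k\ge d_{\rm in}+1$. Since $\max_i(w_i^\star)^2\le\sqrt\chi$, Markov's inequality, Proposition 3(iii) and Theorem 7 give error $\exp(-\Omega(\min\{d_{\rm in}^2,d_{\rm sp}\}))$ with probability at least $0.99$.

## 4 Connections to Prior Work

**Prior analysis of the combination.** The model, the algorithm and the spectral description of the contrastive solution are due to Garg et al. [1]. So are the reduction to a plane in the aligned case and the idea of comparing the one-step growth of the two components. They control this comparison along the trajectory with Taylor bounds. Lemma 1 and the order-preserving property in Lemma 9 show that its value at initialization suffices, which is what yields a converse. Where the bound of [1] applies and $\lambda$ is large, its exponent was already correct. Our gains are the exact range of success, the exact asymptotic error, the failure phase and its repair, and general $w^\star$.

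**Prior analyses of self-training.** The iteration comes from Chen et al. [3], who show that it removes spurious features when started from a sufficiently accurate classifier. Frei et al. [4] treat isotropic mixtures with initial error below a constant. Both allow non-Gaussian data and finite samples, but neither covers initial accuracy tending to $1/2$. Other precise analyses concern isotropic Gaussian mixtures [5, 6] or linear regression [7], without a contrastive stage.

**Prior analyses of contrastive learning.** Shen et al. [8] and HaoChen et al. [9] give conditions under which a source probe transfers to the target. In Corollary 5 the probe tends to chance, and the value of the representation appears only through self-training.

## 5 Conclusion

In the model of [1], the outcome of STOC with many spurious features is decided by whether augmentation perturbs the invariant direction relatively less than the spurious one. If it does, a vanishing initial advantage is enough for exponentially small error. Like the original analysis, ours assumes population objectives, Gaussian data and a frozen linear backbone. For unaligned signals, it also requires $\gamma\ge\sigma_{\rm in}$ and a lower bound on $d_{\rm sp}$. We leave finite samples and full fine-tuning open.

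## Appendix A Proofs for Section 3

Lemma 1 and the auxiliary Lemmas 8 and 9 are proved in Appendix B.

### A.1 Coordinates

Write
$$w=\frac\mu\gamma\,w_{\rm in}+\frac s{\sigma_{\rm sp}}\,w_{\rm sp}+\Big(\frac u{\sigma_{\rm in}},\frac v{\sigma_{\rm sp}}\Big),\qquad u\perp w^\star,\quad v\perp\mathbf 1 .$$
Set $z=(u,s,v)$ and $\theta=(\mu,z)$. We identify subspaces with their images in these coordinates, so $\mathcal E=\{v=0\}$ and $\mathcal W=\{u=0,v=0\}$. The law of $yw^\top x$ is $\mathcal N(\mu,\|z\|^2)$ on the target and $\mathcal N(\mu+\lambda s,\|u\|^2)$ on the source. The self-training loss is $g(\mu,\|z\|)$. Its negative gradient is $\omega\cdot(\mu,\rho z)$, with $\omega$ and $\rho$ evaluated at $(\mu,\|z\|)$.

Let $M=\mathbb E[xx^\top]$ under the mixture of the two domains, and let $D$ be its diagonal part. The entries of $D$ are the $D_i$ on the invariant block and $(1+\sigma_{\rm sp}^2)/2$ on the spurious block. We have $\mathbb E[\tilde x\tilde x^\top]=M/4+D/12$. Define symmetric matrices $S$, $\Delta$ and $Q=S+\Delta$ by
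$$\theta^\top S\theta=2w^\top Mw=\|\theta\|^2+\|u\|^2+(\mu+\lambda s)^2,\qquad\theta^\top\Delta\theta=\tfrac23w^\top Dw .$$
Then $Q\succeq I$, and
$$\theta^\top Q\theta=a\mu^2+2\mu\beta^\top u+u^\top Ku+b(s^2+\|v\|^2)+(\mu+\lambda s)^2. \tag{2}$$
Here, with $P$ the projection onto $(w^\star)^\perp$ and $D_{\rm in}=\operatorname{diag}(D_i)$,
$$\beta=\frac{2PD_{\rm in}w^\star}{3\gamma\sigma_{\rm in}},\qquad\|\beta\|=\tfrac23\varepsilon,\qquad K=2I+\frac{2PD_{\rm in}P}{3\sigma_{\rm in}^2}\ \text{ on }(w^\star)^\perp .$$

For contrastive features, write $\theta=Jh$. The constraint on $\Phi$ says $J^\top QJ=8I$, so unit heads correspond to points of $\mathcal V$ with $\theta^\top Q\theta=8$. A negative gradient $f$ in $\theta$ produces the step $\eta JJ^\top f$. The vector $JJ^\top f$ is the unique element of $\mathcal V$ such that
$$\theta^\top Q\,(JJ^\top f)=8\,\theta^\top f\quad\text{for all }\theta\in\mathcal V. \tag{3}$$
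It therefore equals $8Q^{-1}f$ whenever $f$ lies in a $Q$-invariant subspace of $\mathcal V$.

The space $\mathcal E$ is always $Q$-invariant, and so is $\mathcal W$ in the aligned case. Each contains the gradient at each of its points. On such a space, if it is contained in $\mathcal V$, self-training is
$$\theta\ \mapsto\ \theta+8\eta\,\omega\,Q^{-1}(\mu,\rho z),\quad\text{followed by positive rescaling to }\theta^\top Q\theta=8. \tag{4}$$

### A.2 Analysis of ST: Proof of Theorem 2

The source margin, meaning the essential infimum of $yw^\top x$, is $\mu+\lambda s$ if $u=0$ and $-\infty$ otherwise. ERM is therefore proportional to $\gamma w_{\rm in}+\sqrt{d_{\rm sp}}\,w_{\rm sp}$. This gives the stated starting point, whose SNR is $r_{\rm erm}=\gamma^2/(\sigma_{\rm sp}^2\lambda)$.

With $\Phi=I$, the iterates stay in $\mathcal W$ and follow (4) with $Q$ replaced by $8\operatorname{diag}(\gamma^{-2},\sigma_{\rm sp}^{-2})$. Apply Lemma 9 with $B=0$ and $\Lambda=\max\{\gamma^2,\sigma_{\rm sp}^2\}$. Here $\Gamma\equiv\gamma^2/\sigma_{\rm sp}^2$, and $\Psi$ vanishes on both axes. By Lemma 9(b), an orbit that moves meets no zero of $\Psi$ before it reaches an axis. This proves the three cases. The last claim follows from $\rho_{\rm erm}>1-r_{\rm erm}^2$. ∎

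### A.3 Analysis of CL: Proof of Proposition 3

(i) The probe has $u=0$ and, up to scale, minimizes (2) subject to $\mu+\lambda s=1$. Hence $v=0$ and $(\mu,s)\propto(1/a,\lambda/b)$. At $(1/a,\lambda/b)$, the form (2) equals $n+n^2$.

(ii) The contrastive objective equals $\frac16\operatorname{tr}(\Phi D\Phi^\top)$. By Ky Fan's trace principle, as in [1], $\mathcal V$ is spanned by $k$ leading solutions of $S\theta=\nu\Delta\theta$. The $v$ block has eigenvalue $\nu_v=1/(b-1)$. In the aligned case the $u$ block also splits off, with eigenvalue $\nu_u=2\sigma_{\rm in}^2/(\gamma^2(a-1))$ and multiplicity $d_{\rm in}-1$. The eigenvalues $\nu_1\ge\nu_2$ on $\mathcal W$ solve
$$\big(2-\nu(a-1)\big)\big(1-\nu(b-1)\big)+\lambda^2\big(1-\nu(a-1)\big)=0. \tag{5}$$
The coordinate vectors give $\nu_1\ge\max\{2/(a-1),\,(1+\lambda^2)/(b-1)\}$. If $a\ne b$, the left side of (5) has opposite signs at $1/(a-1)$ and $1/(b-1)$, so $\nu_2$ lies strictly between these two values. By (5), $\nu_2\to1/(a-1)$ as $\lambda\to\infty$.

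If $a<b$, then $\nu_2>\nu_v$, so at most $d_{\rm in}+1$ eigenvalues are at least $\nu_2$. If also $\gamma^2>2\sigma_{\rm in}^2$, then $\nu_2>\nu_u$ for large $\lambda$.

(iii) Let $\bar w$ be the invariant block of $w$. On $\mathcal E$,
$$\theta^\top(S-\nu_v\Delta)\theta=\mu^2+2\|u\|^2-\frac{2\bar w^\top D_{\rm in}\bar w}{1+\sigma_{\rm sp}^{-2}}+(\mu+\lambda s)^2 .$$
Since $\mu^2+2\|u\|^2\ge\min\{\gamma^2,2\sigma_{\rm in}^2\}\|\bar w\|^2$, the hypothesis makes this form positive definite. All $d_{\rm in}+1$ eigenvalues on $\mathcal E$ then exceed $\nu_v$. ∎

### A.4 Analysis of STOC: Proof of Theorem 4 and Its Corollaries

By (2) and (4), Lemma 9 applies with
$$A=a+1,\qquad B=\lambda,\qquad C=b+\lambda^2,\qquad\Lambda=8 .$$
In particular, STOC converges. At the probe, $Q\theta\propto(1,\lambda)$, so $\Gamma(r_0)=\lambda r_0=b/a$. Thus $\Psi$ initially has the sign of $b/a-\rho_0$, which proves (iii). The explicit sufficient conditions in (i) and (ii) follow from $1-r_0^2<\rho_0<1$.

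On the axes, $\Psi(\mu,0)>0$ and $\Psi(0,s)<0$. At a zero of $\Psi$ with $\mu s<0$ and $r=|\mu/s|$, Lemma 9(c) gives
$$\lambda r-\lambda^2-b=-\rho\,(a+1-\lambda/r),\qquad0<a+1-\lambda/r<2a. \tag{6}$$
Since $-\rho<|\mu|\le\sqrt{8/a}$, every such $r$ satisfies the upper bound in (1). It satisfies the lower bound if $\rho<0$.

**Part 1: success.** Suppose $\rho_0<b/a$. By Lemma 9(b), $\Psi>0$ on the whole arc from the probe to the positive $\mu$-axis, so the orbit crosses that axis. Consider the point of the ellipse with $\mu>0>s$ and
$$|\mu/s|=r_1:=C/B=\lambda+b/\lambda>2 .$$
There $\Psi=s^2\rho\,(AC-B^2)/B$. It suffices to show that $\rho<0$ at this point, because the orbit then stops at a zero with $r>r_1$.

By Lemma 1, $1-r_0^2<b/a$, which rearranges to $(a/b)(a/b-1)<\lambda^{-2}$. Hence $a/b<1+1/\lambda$. By the AM–GM inequality,
$$a<\frac b\lambda(\lambda+1)\le\frac{(r_1+1)^2}4 .$$
At the point in question, using $r_1>2$,
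$$\mu^2=\frac8{A-B^2/C}>\frac8{a+1}>\frac{32}{(r_1+1)^2+4}\ge\frac{128}{13r_1^2}>\frac9{r_1^2}.$$
Lemma 8(c) now gives $\rho<0$.

**Part 2: failure.** Suppose $\rho_0>b/a$, which forces $a>b$. By Lemma 9(b), $\Psi<0$ on the whole arc from the probe to the positive $s$-axis. Since $\Psi>0$ on the negative $\mu$-axis, the limit has $\mu<0<s$.

Now let $\lambda^2\ge9a$ and $r=-r_\infty$. Lemma 9(c) gives $r>\lambda-a/\lambda\ge8\lambda/9\ge\frac83\sqrt a>2$. Therefore
$$8/\mu^2=a+b/r^2+(1-\lambda/r)^2<3a,$$
and so $\mu^2r^2>9$. Lemma 8(c) gives $\rho<0$, and (6) gives (1).

**Part 3: number of steps.** Let $a<b$. Consider an iterate with $s>0$, and put $\psi=s/\mu$ and $\tau=8\eta\omega C/(AC-B^2)$. Primes denote the next iterate before rescaling. By Part 1, $\mu'>0$. From (4),
$$\frac{\mu'}\mu=1+\tau\Big(1-\frac{B\rho\psi}C\Big),\qquad\psi-\psi'=\frac\tau C\cdot\frac{B+C\psi-\rho\psi(A+B\psi)}{\mu'/\mu}.$$
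We have $-\rho\psi\le s\le\sqrt{8/C}$, $B^2<C$ and $C>1$, so $\mu'/\mu\le1+4\tau$. Also $\rho<1$ and
$$\frac{\psi(A+B\psi)}{B+C\psi}=\frac1{\Gamma(1/\psi)}\le\frac ab .$$
It follows that
$$\psi'+\frac BC\le\Big(\psi+\frac BC\Big)\Big(1-\frac{b-a}b\cdot\frac\tau{1+4\tau}\Big).$$
By Lemma 8(b), $\tau/(1+4\tau)\ge c\eta/a$ for an absolute constant $c>0$. Initially, $\psi+B/C\le(1+a+\lambda^2)B/C$. So $s\le0$ within the stated number of steps. From then on, the SNR decreases to $r_\infty$. ∎

**Proof of Corollary 5.** (i) Proposition 3(ii) and Theorem 4(i) apply. By (1), $\lambda/r_\infty\to1$. Hence, at the limit of STOC, $s\to0$, $\mu+\lambda s\to0$ and $\mu\to\sqrt{8/a}$. By Lemma 8(a), $\rho\to-\sqrt{8/a}$. Then (6) gives
$$r_\infty=\lambda+\frac{b+\sqrt{8a}+o(1)}\lambda .$$
The error formula follows from $N(-t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$. The other claims follow from the formulas for $r_{\rm erm}$ and $r_0$ and from Theorem 2.

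(ii) For large $\lambda$, $\nu_1$ is the unique largest eigenvalue. Moreover $\nu_2\ne\nu_v$, and (5) shows that $\nu_2=\nu_u$ for at most one $\lambda$. So for large $\lambda$ there are two possibilities. If $\mathcal W\subseteq\mathcal V$, Theorem 4(ii) applies.

Otherwise $\mathcal V=\mathbb R\phi\oplus\mathcal V'$, where $\phi$ is the leading eigenvector and $\mathcal V'\subseteq\mathcal W^\perp$. The probe is then a multiple of $\phi$, and by (3) so is every iterate. The eigenvector equation gives $|\mu/s|=\lambda/(\nu_1(a-1)-2)=O(1/\lambda)$. ∎

**Proof of Corollary 6.** In both cases of Theorem 4, the limit has $u=0$, $\mu s<0$ and $|r_\infty|>\lambda+b/\lambda$. On the source, almost surely, $yw^\top x=\mu(1-\lambda/|r_\infty|)$. This has the sign of $r_\infty$. ∎

**Exchanging the initializations.** Both $r_0$ and $r_{\rm erm}$ tend to $0$, so $\rho\to1$ at either start. On raw inputs, $\Gamma\equiv\gamma^2/\sigma_{\rm sp}^2<1$. On contrastive features, $\Gamma(r_{\rm erm})\to\gamma^2/\sigma_{\rm sp}^2<1$. In both cases $\Psi<0$ initially. The arguments of Appendix A.2 and Part 2 then give the two claims at the end of Section 3.4.

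### A.5 Analysis Without Alignment: Proof of Theorem 7

We work on $\mathcal E$, with $\theta=(\mu,u,s)$. Note that $m\ge3$, $\delta<1$ and $\lambda^2\ge10m\ge30$. Since $\sigma_{\rm in}^2\le D_i\le\gamma^2$, we have $a\le5/3$ and $K\succeq\frac83I$. The same bounds show that the form (2), without its last term, is at most $m\|\theta\|^2$.

That last term has rank one. So $Q$ has one eigenvalue $\ell_0>b+\lambda^2$, and its other eigenvalues $\ell_j$, $j\ge1$, lie in $[1,m]$. The first inequality holds because $b+\lambda^2$ is a diagonal entry whose coordinate vector is not an eigenvector.

**Part 1: spectral coordinates.** Choose orthonormal eigenvectors $q_j$ with $\mu$-coordinates $c_j\ge0$, such that each eigenspace contains at most one $q_j$ with $c_j>0$. By the last row of $Qq_j=\ell_jq_j$, the $s$-coordinate of $q_j$ is $-\lambda c_j/(b+\lambda^2-\ell_j)$.

Eigenvectors with $c_j=0$ are therefore orthogonal to $\mathcal W$, and by (4) to all iterates. We discard them. Their eigenvalues are at most $m$, so the index $0$ remains. Also $c_0^2\ell_0\le a+1$, so $c_0^2\le8/(3\lambda^2)<1$, and some index $j\ge1$ remains too.

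Write $\theta=\sum_jc_j\xi_jq_j$, so that $\mu=\sum_jc_j^2\xi_j$. Up to a common positive factor, (4) becomes
$$\xi_j'=\Big(1+\frac{8\eta\omega\rho}{\ell_j}\Big)\xi_j+\frac{8\eta\omega(1-\rho)}{\ell_j}\,\mu. \tag{7}$$
The first coefficient is positive because $\omega\rho\ge-1$ (Lemma 8(a)). The second is nonnegative. For the probe, scaled to $(1/a,0,\lambda/b)$,
$$\xi_j=\frac1a-\frac{\lambda^2}{b(b+\lambda^2-\ell_j)}.$$
Thus, initially,
$$\xi_0>0,\qquad\Big|\xi_j-\Big(\frac1a-\frac1b\Big)\Big|\le\frac{2m}{\lambda^2}\le\frac\delta5\quad(j\ge1). \tag{8}$$

**Part 2: signs.** We claim that eventually $\mu$ and all $\xi_j$ with $j\ge1$ have the sign of $b-a$. If $a<b$, all $\xi_j$ start positive by (8), and (7) keeps them positive.

Let $a>b$, and put $p=c_0\xi_0$. Initially $0<p\le\|\theta\|\le\lambda$, so (8) gives the scale-invariant inequalities
$$\xi_j\le-\frac{\delta p}{2\lambda}<0\qquad(j\ge1). \tag{9}$$
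Suppose (9) holds and $\mu\ge0$. Then $\mu\le c_0p\le2p/\lambda$ and $\|\theta\|\ge p$. Hence $\mu/|\xi_j|\le4/\delta$ and $1-\rho\le c_0^2/(1-c_0^2)\le3/\lambda^2$. This gives
$$\rho+(1-\rho)\frac\mu{\xi_j}\ge1-\frac{15}{\delta\lambda^2}\ge\frac12 .$$
So (7) multiplies each $\xi_j$ with $j\ge1$ by at least $1+4\eta\omega/m$. Since $0\le\mu\le\xi_0$, it multiplies $p$ by a positive factor of at most $1+8\eta\omega/\lambda^2$. Thus (9) persists, and by Lemma 8(b) each $|\xi_j|/p$ grows geometrically. After finitely many steps, $\mu=c_0p-\sum_{j\ge1}c_j^2|\xi_j|$ is negative.

Now suppose that $\mu<0$ and $\xi_j<0$ for all $j\ge1$. By (7), $\xi_j'<0$ for $j\ge1$. If $\rho\ge0$, then $\ell_j<\ell_0$ gives $\mu'\le(1+8\eta\omega\rho/\ell_0)\mu<0$. If $\rho<0$, then $\|z\|<|\mu|$ by Lemma 1, and $|\omega\rho|\le1$. In that case (4) and $0\prec Q^{-1}\preceq I$ give $\mu'\le\mu+8\eta\|z\|<0$. This proves the claim.

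**Part 3: limit points are fixed points.** The function $t^2/2-e^{-|t|}$ is convex, and $\mathbb E_{\rm target}(h^\top\Phi x)^2=\|\theta\|^2\le8\|h\|^2$. Hence
$$L(h_{t+1})\le L(h_t)+\langle\nabla L(h_t),h_{t+1}-h_t\rangle+4\|h_{t+1}-h_t\|^2 .$$
Write $h_t-\eta\nabla L(h_t)=R_th_{t+1}$. Since $\langle h,\nabla L(h)\rangle<0$ for unit $h$, we have $R_t>1$. The inner product in the display equals $-(1+R_t)\|h_{t+1}-h_t\|^2/(2\eta)$. So each step lowers $L$ by at least $6\|h_{t+1}-h_t\|^2$, and the steps tend to zero. By continuity, every limit point is fixed. It therefore satisfies
$$Q\theta=\kappa\,(\mu,\rho z)\quad\text{for some }\kappa>0. \tag{10}$$

**Part 4: the SNR of a limit point.** Put $\zeta=\kappa\rho$. In spectral coordinates, (10) reads
$$(\ell_j-\zeta)\xi_j=\kappa(1-\rho)\mu .$$
If $\mu=0$, then exactly one $\xi_j$ is nonzero, because the remaining $\ell_j$ are distinct. This contradicts $\mu=\sum_jc_j^2\xi_j$. So $\mu\ne0$ and $\rho<1$. By Part 2, $\mu$ has the sign of $b-a$, and $\zeta<\ell_j$ for all remaining $j\ge1$.

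The vector $(1,0,-1/\lambda)$ lies in the span of the remaining eigenvectors. Its Rayleigh quotient is at most $a+b/\lambda^2<2$. Hence $\zeta<2$. The $u$ and $s$ rows of (10) now give
$$u=-\mu\,(K-\zeta I)^{-1}\beta,\qquad s=-\frac{\lambda\mu}{b+\lambda^2-\zeta}.$$
The first row then gives $\kappa=a+1+(\beta^\top u+\lambda s)/\mu\le8/3$. Since $\rho\ge-|\mu|\ge-\sqrt8$, we obtain $\zeta\ge-8$. Using $\frac83I\preceq K\preceq mI$ and $\|\beta\|=\frac23\varepsilon$, we conclude that
$$\frac\varepsilon{6m}\le\frac{2\varepsilon}{3(m+8)}\le\frac{\|u\|}{|\mu|}\le\varepsilon,\qquad\frac1{2\lambda}\le\frac{|s|}{|\mu|}\le\frac{30}{29\lambda}.$$
The theorem follows from $r^{-2}=(\|u\|^2+s^2)/\mu^2$. ∎

## Appendix B Additional Lemmas

**Proof of Lemma 1.** Let $\varphi=N'$ and $f(t)=e^{-st-t^2/2}$. All integrals are over $t>0$. Splitting according to the sign of $\mu+sZ$ gives
$$g=2\varphi(r)\int f(t)\cosh(rt)\,dt,\qquad-\partial_\mu g=2\varphi(r)\int f(t)\sinh(rt)\,dt. \tag{11}$$
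The distributional second derivative of $e^{-|x|}$ is $e^{-|x|}$ minus twice the point mass at $0$. So the heat equation $\partial_sg=s\,\partial_\mu^2g$ gives
$$-\partial_sg=2\varphi(r)-sg. \tag{12}$$
Consequently,
$$\rho=r\,\frac{1-s\int f\cosh(rt)\,dt}{\int f\sinh(rt)\,dt}.$$
Integration by parts gives $\int(s+t)f\,dt=1$ and $\int(s+t)f\cosh(rt)\,dt=1+r\int f\sinh(rt)\,dt$. We use each identity in turn in the numerator, and rescale the variable of integration by $r$. This yields
$$\rho=\mathbb E\Big[\frac T{\sinh T}-\mu\tanh\frac T2\Big]=\mathbb E[T\coth T]-r^2, \tag{13}$$
where $T>0$ has density proportional to
$$\sinh(t)\,\exp\Big(-\frac{s^2t}\mu-\frac{s^2t^2}{2\mu^2}\Big).$$
The three bounds follow at once from (13).

Increasing $\mu$ or decreasing $s$ multiplies this density by a strictly increasing function of $t$. That strictly lowers the mean of a strictly decreasing function of $T$. The first integrand in (13) is strictly decreasing in both $T$ and $\mu$, which proves the monotonicity. ∎

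**Lemma 8 (Further properties of the gradient).**

*(a) The functions $\omega$ and $\rho$ are even in each argument and extend continuously to $\mathbb R^2\setminus\{0\}$. They satisfy $\omega>0$, $\omega\rho\ge-1$, $\rho(0,s)=1$ and $\rho(\mu,0)=-|\mu|$.*

*(b) On $0<\mu^2+s^2\le8$, the function $\omega$ is at least a positive absolute constant.*

*(c) If $r=|\mu/s|\ge2$ and $|\mu|r\ge3$, then $\rho<0$.*

*Proof.* Evenness is inherited from $g$, so take $\mu,s>0$.

(a) As $\mu\to0$, (11) gives $\omega$ a positive limit, and Lemma 1 gives $\rho\to1$. As $s\to0$, both $g$ and $-\partial_\mu g$ tend to $e^{-\mu}$. By (12), $\omega\rho=2\varphi(r)/s-g$. This is at least $-1$, and it tends to $-e^{-\mu}$ as $s\to0$.

(b) If $r\le1$, then (11) and $s<3$ give $\omega\ge\frac23\varphi(1)\int te^{-3t-t^2/2}dt$. If $r\ge1$, write
$$-\partial_\mu g=\int e^{-st}\varphi(t-r)(1-e^{-2rt})\,dt .$$
Restricting to $[r,r+1]$ and using $\mu+s\le4$ bounds this below by $e^{-4}\varphi(1)(1-e^{-2})$. Now divide by $\mu<3$.

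(c) At fixed $r$, increasing $s$ multiplies the density of $T$ by a decreasing function. Since $t\coth t$ is increasing, (13) shows that this lowers $\rho$. It therefore suffices to take $s=3/r^2$. Keeping only the event $\mu+sZ>0$,
$$sg\ge se^{s^2/2-\mu}N(r-s)\ge3r^{-2}e^{-3/r}N(1).$$
The function $3r^{-2}e^{r^2/2-3/r}$ increases for $r\ge2$, and at $r=2$ it equals $\frac34e^{1/2}>1$. Also $N(1)>0.84>\sqrt{2/\pi}$. Hence $sg>2\varphi(r)$, and (12) gives $\rho<0$. ∎

**Lemma 9 (Self-training in a plane).** *Let $Q=\begin{pmatrix}A&B\\B&C\end{pmatrix}\succ0$, with $B\ge0$, $8Q^{-1}\preceq\Lambda I$ and $\eta(1+\eta)\Lambda<1$. Consider (4) for $\theta=(\mu,s)$, with $\mu$ on the horizontal axis. Define*
$$\Psi=\mu(B\mu+Cs)-\rho\,s(A\mu+Bs),\qquad\Gamma(r)=\frac{r(Br+C)}{Ar+B}.$$

*(a) The fixed points on the ellipse $\theta^\top Q\theta=8$ are the zeros of $\Psi$. Any other orbit moves monotonically, clockwise if $\Psi>0$ initially and counterclockwise if $\Psi<0$. It converges to the first zero in that direction.*

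*(b) On the arc $\mu,s>0$, the function $\Psi$ has the sign of $\Gamma(r)-\rho$, where $r=\mu/s$. This difference is strictly increasing in $r$ along the arc.*

*(c) If $B>0$, $\mu s<0$ and $r=|\mu/s|$, then $\Psi=s^2[r(Br-C)+\rho(Ar-B)]$. Every zero in this region has $r>B/A$ and $r>(C-A)/B$.*

*Proof.* (a) The determinant of $\theta$ and its increment in (4) is $-8\eta\omega\Psi/\det Q$. This gives the direction of a step. It remains to show that no step jumps over a zero.

Write $\theta=\sqrt8\,Q^{-1/2}h$, with $h=(\cos\alpha,\sin\alpha)$, and let dots denote derivatives in $\alpha$. Put $U=\mu+sZ$. Then $\ddot U=-U$ and $\mathbb E\dot U^2\le\Lambda$. Define
$$p=\mathbb E\big[|U|e^{-|U|}\big]\ge0,\qquad q=\mathbb E\big[\operatorname{sgn}(U)e^{-|U|}\dot U\big].$$
Before rescaling, the next head is $(1+\eta p)h+\eta q\dot h$. Its angle is
$$F(\alpha)=\alpha+\arctan\frac{\eta q}{1+\eta p}.$$
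The map $F$ is continuous. Except at the isolated angles where $s=0$, the variable $U$ has a Gaussian density $f_U$, and
$$\dot p=q-\mathbb E\big[U\dot Ue^{-|U|}\big],\qquad\dot q=-p-\mathbb E\big[\dot U^2e^{-|U|}\big]+2f_U(0)\,\mathbb E[\dot U^2\mid U=0]\ge-p-\Lambda .$$
At these angles, $\dot F$ is a positive multiple of
$$(1+\eta p)(1+\eta p+\eta\dot q)+\eta^2q\,\mathbb E\big[U\dot Ue^{-|U|}\big]\ \ge\ 1-\eta\Lambda-\eta^2\Lambda>0 .$$
So $F$ is increasing. Its fixed points are the critical points of the loss on the circle, and they form a nonempty periodic set. Every orbit of such a map is monotone and converges to the nearest fixed point in its direction of motion.

(b) On this arc, $\Psi=s(A\mu+Bs)(\Gamma(r)-\rho)$. The function $\Gamma$ is nondecreasing, because it is the product of $r/(Ar+B)$ and $Br+C$. As $r$ increases, $\mu^2=8/(A+2B/r+C/r^2)$ increases and $s^2=8/(Ar^2+2Br+C)$ decreases. By Lemma 1, $\rho$ strictly decreases.

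(c) The formula follows by substitution. If $r\le B/A$, then $\rho>-r^2$ bounds the bracket above by $-r(Ar^2-2Br+C)<0$. So a zero has $r>B/A$. There $\rho<1$ gives $0<r(Br-C)+Ar-B$, and hence $Br>C-A$. ∎
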